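\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F_2}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\one}{\mathbf 1}
\newcommand{\Env}{\mathcal E}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Computational Minimax Theory of Speckle Regression: When Speckle Is Easier Than Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth signals bounded away from zero, speckle regression has the same minimax rates, up to logarithms, as regression with additive Gaussian noise of constant variance. We show that the two noises stop being equally hard when the features are high-dimensional and computation is limited. Throughout, the signal lies in a known positive interval, the speckle is independent and Gaussian, and the noise levels are known.

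We first consider signals that depend on $m$ sign interactions of growing order among $d$ features and are Lipschitz in a fixed number of unknown coordinates. With $n=d^\alpha$ samples, and assuming that learning parities with low noise is hard, we determine the limiting minimax risk of polynomial-time estimators, including its constant. Under speckle it is an explicit function of $m/\alpha$, of order $(m/\alpha)^2$ for large $\alpha$. Under additive noise of any fixed variance it equals the risk of ignoring the data, for every $\alpha$. If the interactions define an edge between smooth pieces separated by a known gap, a polynomial-time despeckler attains the usual nonparametric rate, up to a logarithm, for large $\alpha$. Under the same hardness assumption, no polynomial-time denoiser is consistent.

We then consider statistical query algorithms, with no hardness assumption. For these, speckle is polynomially equivalent to additive noise with variance of order $1/\log d$, for all function classes and feature distributions. The equivalence fails for variances of larger or smaller order.
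\end{abstract}

{\it Keywords: Speckle noise, Nonparametric regression, Sparsity, Computational lower bounds}

\section{Introduction}

\subsection{Motivation and problem formulation}

Coherent imaging systems, such as radar, ultrasound and holography, record a signal multiplied by a random interference pattern called speckle. A basic question, posed in \cite{malekian}, is whether speckle is harder to remove than additive noise. To compare the two, let $\bx_1,\dots,\bx_n$ be drawn independently from an unknown distribution $Q$ on $[-1,1]^d$, and consider
\begin{align}
y_i&=f^*(\bx_i)\,\xi_i+\tau_i, \tag{S}\label{eq:S}\\
y_i&=f^*(\bx_i)+s\,\xi_i. \tag{A}\label{eq:A}
\end{align}
Here $\xi_i\sim N(0,1)$ and $\tau_i\sim N(0,\sigma_\tau^2)$ are independent of each other and of the features. We assume $0<f_{\min}\le f^*\le f_{\max}$. The numbers $f_{\min}<f_{\max}$ and $\sigma_\tau\ge0$ are fixed and known. The known level $s>0$ is bounded, and may decrease with $d$.

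Jana \cite{jana} showed that likelihood-based deep networks attain under \eqref{eq:S} the rates known for \eqref{eq:A} with constant $s$, up to logarithms. This remains true when $d$ is a power of $n$ and only a few unknown coordinates are active. The estimator in that case is the global minimizer of a nonconvex penalized likelihood, and its analysis places no limit on running time. In high dimensions, however, finding the active coordinates is often the main obstacle. This leads to three questions.
\begin{itemize}
\item How accurately can a polynomial-time estimator recover a high-dimensional signal under speckle?
\item Are speckle and additive noise still equally hard for such estimators?
\item If not, which additive noise level does speckle correspond to?
\end{itemize}

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{Exact polynomial-time minimax risk:} We enlarge the sparse model by $m$ interactions of growing order and take $n=\lceil d^\alpha\rceil$. Assuming hardness of low-noise learning parity with noise (LPN), the limiting risk of the best polynomial-time estimator is
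\[
\Delta(m/\alpha)^2\ \text{ under \eqref{eq:S}},\qquad \tfrac14(f_{\max}-f_{\min})^2\ \text{ under \eqref{eq:A} when } s^2\log d\to\infty .
\]
The function $\Delta$ is explicit and vanishes linearly at zero. The second value is the risk of a constant estimator. The upper bound is unconditional (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\item \textbf{Nonparametric rates in polynomial time:} Suppose that the interactions define an edge between smooth pieces, separated by a known gap of contrast $\theta$. Under the same assumption, consistent polynomial-time despeckling has the sharp threshold $\alpha=m/\theta$, and consistent polynomial-time denoising at a fixed noise level is impossible. For large $\alpha$ our despeckler attains the rate in \cite{jana} (Theorems~\ref{thm:edge} and~\ref{thm:lower}).

\item \textbf{The equivalent additive noise level:} For statistical query algorithms, \eqref{eq:S} and \eqref{eq:A} simulate each other at polynomial cost when $s^2\asymp1/\log d$. This holds for every function class, feature distribution and loss. It fails when $s^2\log d$ tends to zero or infinity, already for the task of locating a bright box. These results are unconditional (Theorems~\ref{thm:sq} and~\ref{thm:box}).
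\end{enumerate}

\subsection{Related literature}

Minimax rates for \eqref{eq:S} were obtained in \cite{malekian} for one-dimensional H\"older classes and in \cite{jana} for compositional classes. Rates with a Gaussian forward operator appear in \cite{xing}. For that model, \cite{chen} shows that preconditioned gradient descent attains the minimax rate when it can project onto the signal class. For the classes studied here, such a projection is itself the difficult step. We know of no earlier result that separates the computational complexities of \eqref{eq:S} and \eqref{eq:A}.

Our estimator combines several existing ideas. Gaussian elimination on the most reliable observations is the basis of ordered statistics decoding \cite{fossorier}. Samples with maximal response are used in \cite{kocaoglu} to learn sparse polynomials from exact or nearly exact values. Learning by taking spans goes back at least to \cite{helmbold}, and we linearize as in \cite{arora}. Lemma~\ref{lem:sampling} is a version of the sampling lemma of \cite{kkt}, proved by sample compression \cite{floyd}. The role of extreme observations in heteroscedastic detection is described in \cite{cai}. We show that these tools tolerate speckle at a constant signal-to-noise ratio, and that the resulting risk is exactly optimal under LPN.

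Reductions that change the noise distribution appear in \cite{mawu,bbh}, and for continuous parameters in \cite{lou}. The link between LPN and mixtures of subspaces is used in \cite{cdv}. Statistical queries were introduced in \cite{kearns}. Our simulations use unbiased estimation of polynomial approximants, and our query lower bound uses moment matching; see \cite{wuyang} for both. The idea of hiding a conjunction through the choice of feature distribution appears in \cite{feldman}.

\subsection{Notations}

We write $\|g\|_{2,Q}^2=\int g^2\,dQ$ and $Qg=\int g\,dQ$. For $S\subseteq[d]$, let $\chi_S(\bx)=\prod_{j\in S}\operatorname{sgn}(x_j)$, with $\operatorname{sgn}(0)=1$. Put $v_a=a^2+\sigma_\tau^2$ and $v(\bx)=f^*(\bx)^2+\sigma_\tau^2$, and let $v_{\min},v_{\max}$ correspond to $f_{\min},f_{\max}$. Under \eqref{eq:S} we have $y_i^2=v(\bx_i)Z_i^2$, where the $Z_i$ are independent standard normal variables, independent of the features. We often use
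\begin{equation}\label{eq:tail}
c\,e^{-t}/\sqrt{1+t}\le\PP(Z_1^2\ge2t)\le e^{-t},\qquad t\ge0 .
\end{equation}
Constants $c,C>0$ may change between lines and depend on the fixed parameters, but not on $n,d,Q,f^*$.

\subsection{Organization of our paper}

Section~\ref{sec:results} states the results and Section~\ref{sec:overview} explains the mechanism behind them. The appendices contain the proofs.

\section{Theoretical contributions}\label{sec:results}

\subsection{Relevant definitions for the target functions and estimators}

Fix integers $m,k\ge1$. Let $\mathcal G$ be a class of functions from $[-1,1]^k$ to $[f_{\min},f_{\max}]$ that have a common Lipschitz constant and include all constants in this range. Examples are uniformly Lipschitz classes of hierarchical compositions as in \cite{jana}. We call $\mathcal G$ \emph{$\beta$-smooth} if it is bounded in the H\"older norm of a known order $\beta\ge1$ by a known constant.

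\begin{definition}[Interaction and edge classes]
The class $\mathcal F(d,r)$ consists of all functions
\[
f(\bx)=g_{z(\bx)}(\bx_J),\qquad z(\bx)=\bigl(\chi_{S_1}(\bx),\dots,\chi_{S_m}(\bx)\bigr),
\]
with $|J|=k$, $|S_l|\le r$, and $g_z\in\mathcal G$ for each $z\in\{\pm1\}^m$. For $f_{\min}\le a<b\le f_{\max}$, the subclass $\mathcal F_{a,b}(d,r)$ consists of the functions
\[
f(\bx)=g_1(\bx_J)\one_B(\bx)+g_0(\bx_J)\one_{B^c}(\bx),\qquad g_0,g_1\in\mathcal G,\quad g_0\le a,\quad g_1\ge b,
\]
where $B=\{\bx:z(\bx)\in\mathcal Z\}$ for some $\mathcal Z\subseteq\{\pm1\}^m$.
\end{definition}

If all $g_z$ agree, we recover a sparse model of the kind studied in \cite{jana}. On binary features, $\chi_S$ is the ordinary product interaction.

\begin{definition}[Contrast and modulus]
The contrast of two levels $a\le b$ is $\theta(a,b)=1-v_a/v_b$. For $\kappa\ge0$, set
\[
\Delta(\kappa)=\tfrac12\max\{b-a:\ f_{\min}\le a\le b\le f_{\max},\ \theta(a,b)\le\kappa\}.
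\]
\end{definition}

The function $\Delta$ is continuous. It equals $(f_{\max}-f_{\min})/2$ for $\kappa\ge\kappa_0:=\theta(f_{\min},f_{\max})$, and $\kappa_0<1$. As $\kappa\to0$,
\[
\Delta(\kappa)\sim\frac\kappa4\max_{b\in\{f_{\min},f_{\max}\}}\Bigl(b+\frac{\sigma_\tau^2}{b}\Bigr).
\]

\begin{definition}[Polynomial-time minimax risk]
Fix $\alpha>0$ and $\varrho\in(0,1]$, and let $n=\lceil d^\alpha\rceil$ and $r=\lceil d^\varrho\rceil$. For either model and either class, define
\[
R_{\rm poly}=\inf_{\hat f}\ \limsup_{d\to\infty}\ \sup_{f^*,Q}\ \E\|\hat f-f^*\|_{2,Q}^2 .
\]
The infimum is over randomized circuits of size polynomial in $d$ that receive the data and a point $\bx$ and return $\hat f(\bx)$. Real numbers are represented by their signs and polynomially many bits. We suppress the negligible rounding errors.
\end{definition}

Without a limit on computation, both models obey the same bound.

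\begin{proposition}\label{prop:stat}
Let $\mathcal G$ be $\beta$-smooth and $n,d\ge3$. Under either \eqref{eq:S} or \eqref{eq:A}, exhaustive search achieves risk at most $C\{(\log n/n)^{2\beta/(2\beta+k)}+r\log d/n\}$ over $\mathcal F(d,r)$, for every $Q$.
\end{proposition}

\subsection{Error upper bounds for polynomial-time estimators}

Given a sample and a feature map $\Phi:[-1,1]^d\to\FF^D\setminus\{0\}$, define the \emph{envelope}
\begin{equation}\label{eq:env}
\Env_\Phi(\bx)=\max\Bigl\{y_i^2:\ \Phi(\bx)\in\spn\{\Phi(\bx_j):y_j^2\ge y_i^2\}\Bigr\},\qquad\max\emptyset=0 .
\end{equation}
It is computed by sorting the sample by brightness and running Gaussian elimination over $\FF$.

Let $\Phi_0(\bx)$ list the multilinear monomials of degree at most $m$ in the bits $\one\{x_j<0\}$, including the constant $1$. Put $M=\lceil\log_2n\rceil$ and divide $[-1,1]^k$ into $M^k$ equal cubes. For $|J|=k$, let $\Phi_J(\bx)$ have one block for each cube. The block of the cube containing $\bx_J$ equals $\Phi_0(\bx)$, and all other blocks are zero.

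Let $\kappa=m\log d/\log n$. If $\kappa\ge\kappa_0$, we return the constant $(f_{\min}+f_{\max})/2$. Otherwise we proceed in three steps.
\begin{enumerate}
\item From the first half of the sample, compute for every $J$ of size $k$
\[
w_J=v_{\max}\wedge\frac{\Env_{\Phi_J}}{2\log(n\log n)} .
\]
\item Start from $w\equiv v_{\max}$. Repeat $M$ times: replace $w$ by $w\wedge w_J$, choosing $J$ to minimize the average of $w\wedge w_J$ over the second half of the features. Call the result $\hat w$.
\item Return $\hat f=\Psi(\hat w)$, where
\[
\Psi(w)=\tfrac12\Bigl\{F(w)+F\Bigl(\frac w{1-\kappa}\Bigr)\Bigr\},\qquad F(w)=\sqrt{\{(w\vee v_{\min})\wedge v_{\max}\}-\sigma_\tau^2}.
\]
\end{enumerate}
The running time is polynomial in $n$ and $d$, with an exponent that does not depend on $r$.

\begin{theorem}[Risk of the envelope estimator]\label{thm:upper}
Under \eqref{eq:S}, for all $n\ge3$, $d\ge k$, $Q$ and $f^*\in\mathcal F(d,d)$,
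\[
\E\|\hat f-f^*\|_{2,Q}^2\le\Delta\Bigl(\frac{m\log d}{\log n}\Bigr)^2+C\,\frac{\log\log n}{\log n}.
\]
\end{theorem}

When the interactions create a jump, the error decays polynomially.

\begin{theorem}[Nonparametric rate in polynomial time]\label{thm:edge}
Let $\mathcal G$ be $\beta$-smooth, let $a<b$ be known, and put $\theta=\theta(a,b)$. Under \eqref{eq:S}, there is an estimator, computable in time polynomial in $n$ and $d$, such that for all $n\ge3$, $d\ge k$, $Q$ and $f^*\in\mathcal F_{a,b}(d,d)$,
\[
\E\|\hat f-f^*\|_{2,Q}^2\le C\Bigl(\frac{\log n}n\Bigr)^{\frac{2\beta}{2\beta+k}}+C(\log n)^C\min\Bigl\{\frac{d^m}{n^\theta},\ \frac{d^{2m/\theta}}n\Bigr\}.
\]
\end{theorem}

The first term dominates when $d\le n^{c_0}$ with $c_0<\theta k/\{2m(2\beta+k)\}$. It is the rate of \cite[Theorem 2]{jana} for dimension-adjusted smoothness $\beta/k$.

\subsection{Impossibility results for polynomial-time estimators}

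An LPN sample with secret $\bnu\in\FF^N$ and noise rate $\eta$ is a pair $(\bu,\langle\bu,\bnu\rangle+e)$. Here $\bu$ is uniform on $\FF^N$, and $e\sim{\rm Bernoulli}(\eta)$ is independent of $\bu$.

\begin{assumption}[Low-noise LPN]\label{as:lpn}
Fix any $\delta\in(0,1)$, let $\eta=N^{-\delta}$, and let the secret be uniform. Every family of polynomial-size circuits has advantage $o(1)$ in distinguishing polynomially many LPN samples from uniform pairs.
\end{assumption}

Noise rates of order $N^{-1/2}$ underlie the cryptosystem of \cite{alekhnovich}, and \cite{blvw} assumes hardness at the much smaller rate $\log^2N/N$. The best known algorithms at the rates in Assumption~\ref{as:lpn} take time $\exp(N^{1-\delta+o(1)})$.

\begin{theorem}[Exact polynomial-time minimax risk]\label{thm:lower}
Suppose that Assumption~\ref{as:lpn} holds, and that $s^2\log d\to\infty$ in \eqref{eq:A}. Fix $\alpha>0$ and $\varrho\in(0,1]$.
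\begin{itemize}
\item[(a)] Over $\mathcal F(d,r)$,
\[
R_{\rm poly}=\Delta(m/\alpha)^2\ \text{ under \eqref{eq:S}},\qquad R_{\rm poly}=\tfrac14(f_{\max}-f_{\min})^2\ \text{ under \eqref{eq:A}}.
\]
\item[(b)] Over $\mathcal F_{a,b}(d,r)$, we have $R_{\rm poly}\ge(b-a)^2/4$ under \eqref{eq:S} if $\alpha<m/\theta(a,b)$, and under \eqref{eq:A} for every $\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the statistical limits]
Take $\mathcal G$ to be $\beta$-smooth and $\varrho$ small. Proposition~\ref{prop:stat} then gives the usual nonparametric rate in both models, so the differences in Theorem~\ref{thm:lower} are caused by computation alone. By Theorem~\ref{thm:edge}, $R_{\rm poly}=0$ over $\mathcal F_{a,b}(d,r)$ under \eqref{eq:S} when $\alpha>m/\theta(a,b)$. For example, let $m=1$, $\sigma_\tau=0$ and $b=2a$. Efficient despeckling becomes possible at $n=d^{4/3+o(1)}$. No polynomial sample size allows efficient denoising, however small the fixed level $s$ is.
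\end{remark}

\subsection{Comparison of the two noises for arbitrary function classes}

A \emph{statistical query} algorithm with tolerance $\epsilon$ adaptively chooses measurable functions $\phi(\bx,y)\in[-1,1]$. For each, it receives an arbitrary number within $\epsilon$ of $\E\phi(\bx,y)$. Gradient training of a network is of this type whenever the per-sample gradients are bounded and its guarantee tolerates such errors. Write $\E^{\rm S}$ and $\E^{\rm A}$ for expectations in the two models with the same $f^*$ and $Q$.

\begin{theorem}[Simulation in both directions]\label{thm:sq}
There is $C=C(f_{\min},f_{\max},\sigma_\tau)$ with the following property. For every query $\phi$, every $s>0$ and every $\epsilon\in(0,1/2)$, there are functions $\psi_1,\psi_2$ such that, for all $Q$ and all measurable $f^*$ with values in $[f_{\min},f_{\max}]$,
\begin{align*}
|\E^{\rm S}\psi_1-\E^{\rm A}\phi|&\le\epsilon, &\log\|\psi_1\|_\infty&\le C\{\log(1/\epsilon)+s^{-2}\},\\
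|\E^{\rm A}\psi_2-\E^{\rm S}\phi|&\le\epsilon, &\log\|\psi_2\|_\infty&\le C\log(1/\epsilon)\log\{2+s^2\log(1/\epsilon)\}.
\end{align*}
\end{theorem}

Rescaling $\psi_1$ shows that any algorithm for \eqref{eq:A} with tolerance $d^{-O(1)}$ and $s^2\ge c/\log d$ can be run under \eqref{eq:S}. It keeps its guarantee and its number of queries, and the tolerance is still $d^{-O(1)}$. The converse holds when $s^2\le C/\log d$.

To see that both conditions are needed, consider the \emph{box problem} with order $t$ and jump $\gamma\in(0,(f_{\max}-f_{\min})/2]$. The distribution $Q$ is supported on $\{\pm1\}^d$, and $B_J=\{\bx:x_j=1\text{ for all }j\in J\}$ for an unknown $J$ of size $t$. The signal satisfies $f^*\ge f_{\min}+2\gamma$ on $B_J$ and $f^*\le f_{\min}+\gamma$ elsewhere, and is otherwise arbitrary. The loss of an estimate $\hat B$ is $Q(\hat B\triangle B_J)$.

We call the problem \emph{easy} if, for some constant $A$ that does not depend on $t$, $d$ queries of tolerance $d^{-A}$ give loss at most $1/d$ for large $d$. We call it \emph{hard} if, for every $A>0$ and every fixed $t>3A+2$, any algorithm with $d^A$ queries of tolerance $d^{-A}$ has worst-case expected loss at least $d^{-o(1)}$.

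\begin{theorem}[No other noise level is equivalent]\label{thm:box}
\leavevmode
\begin{itemize}
\item[(a)] If $s^2\log d\to\infty$ and $\gamma$ is fixed, the box problem is easy under \eqref{eq:S} and hard under \eqref{eq:A}.
\item[(b)] If $s^2\log d\to0$ and $\gamma=(s^2\log d)^{1/4}\vee(\log d)^{-1}$, it is easy under \eqref{eq:A} and hard under \eqref{eq:S}.
\end{itemize}
\end{theorem}

\begin{remark}[Scope of the results]
The comparison for arbitrary classes is proved only for statistical query algorithms. The estimators of Theorems~\ref{thm:upper} and~\ref{thm:edge} are not of this type, and parities of growing order are hard for statistical queries even without noise \cite{kearns}. The lower bounds of Theorem~\ref{thm:lower} need interactions of growing order, since a bounded active set can be enumerated in polynomial time. They concern the loss at a new feature vector. Finally, our despeckling procedures use the Gaussian tail up to intensities of order $\log n$, so we make no claim for saturated or contaminated measurements.
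\end{remark}

\section{Proof overview via the brightest observations}\label{sec:overview}

Suppose that $f^*$ takes two values $a<b$, with contrast $\theta$. Among $n$ samples, the dark ones have intensity $y^2$ at most about $2v_a\log n$. By \eqref{eq:tail}, about $n^\theta$ bright samples exceed this level. Speckle thus supplies polynomially many samples whose level is known without error. Additive noise of constant variance supplies only $n^{o(1)}$.

After linearization, the bright region is the preimage of a subspace in dimension about $d^m$. It can therefore be learned once $n^\theta\gg d^m$, that is, once $\theta>\kappa$. The envelope does this for all gray levels at once and gives, approximately, $(1-\kappa)v\le\hat w\le v$. The midpoint of the remaining range of amplitudes has error at most $\Delta(\kappa)$.

For the lower bound, we turn LPN samples into bright feature vectors that are wrong with probability $\eta^m$, which is close to $d^{-m}$. When $\theta<\kappa$, no response in the data set certifies brightness with more confidence than this, so the whole data set can be simulated. Under additive noise the same is true at every contrast.

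Theorems~\ref{thm:sq} and~\ref{thm:box} have a related explanation. Estimating a degree-$K$ polynomial of $f^*(\bx)$ without bias costs a factor $e^{O(K)}$ under speckle and about $(1+s^2K)^{K/2}e^{O(K)}$ under additive noise. Accuracy $d^{-O(1)}$ calls for $K\asymp\log d$, which singles out $s^2\asymp1/\log d$.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:span}
If $\Phi_0(\bx)\in\spn\{\Phi_0(\bx_j):j\in I\}$, then $z(\bx_j)=z(\bx)$ for some $j\in I$. If the same holds for $\Phi_J$, then $j$ can be chosen so that, in addition, $(\bx_j)_J$ and $\bx_J$ lie in the same cube.
\end{lemma}

\begin{proof}
The indicator of $\{\bx':z(\bx')=z(\bx)\}$ is a product of $m$ affine forms in the sign bits over $\FF$. Hence it is a linear functional of $\Phi_0(\bx')$. This functional equals $1$ at $\bx$, so it cannot vanish at every $\bx_j$. For $\Phi_J$, apply it to the block of the cube containing $\bx_J$.
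\end{proof}

\begin{lemma}\label{lem:sampling}
Let $\Env_\Phi$ be computed from $N\ge2$ samples of \eqref{eq:S}. Let $u,t>0$ and $p=\PP(Z_1^2\ge u)$. With probability at least $1-e^{-t}$,
\[
Q\{\bx:\Env_\Phi(\bx)<u\,v(\bx)\}\le q:=\frac{2\{D\log(N+1)+t\}}{Np}.
\]
\end{lemma}

\begin{proof}
We may assume $D\le N/2$, since otherwise $q>1$. For $I\subseteq[N]$, let
\[
\mathcal B_I=\bigl\{\bx:\Phi(\bx)\notin\spn\{\Phi(\bx_j):j\in I,\ v(\bx_j)\ge v(\bx)\}\bigr\}.
\]
Call $i$ marked if $Z_i^2\ge u$. Go through the marked indices in decreasing order of $v(\bx_i)$, and keep each one whose feature vector is outside the span of those already kept. The resulting set $I^*$ has at most $D$ elements, and no marked point lies in $\mathcal B_{I^*}$. If $\bx\notin\mathcal B_{I^*}$, then $\Phi(\bx)$ is spanned by samples with $y_j^2\ge u\,v(\bx)$, so $\Env_\Phi(\bx)\ge u\,v(\bx)$.

It remains to bound $Q(\mathcal B_{I^*})$. Fix $I$ with $|I|\le D$ and condition on $(\bx_j)_{j\in I}$. If $Q(\mathcal B_I)>q$, the probability that no other index is both marked and in $\mathcal B_I$ is at most $e^{-pqN/2}$. There are at most $(N+1)^D$ sets $I$, and a union bound completes the proof.
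\end{proof}

\subsection{Proof details}

If $\kappa\ge\kappa_0$, the constant estimator has error at most $\Delta(\kappa)$ everywhere. So assume $\kappa<\kappa_0$, which gives $d\le d^m=n^\kappa\le n$. We may also take $n$ large. Each $\Phi_J$ has dimension $D\le Cn^\kappa(\log n)^k$.

\emph{Lower bound on $\hat w$.} Take $u=2\{(1-\kappa)\log n-(k+4)\log\log n\}>0$. By \eqref{eq:tail}, $p\ge c\,n^{\kappa-1}(\log n)^{k+7/2}$. Apply Lemma~\ref{lem:sampling} with $t=(k+1)\log n$ to each of the at most $n^k$ sets $J$. With probability at least $1-1/n$, every $J$ satisfies
\[
Q\Bigl\{w_J<\Bigl(1-\kappa-C\frac{\log\log n}{\log n}\Bigr)v\Bigr\}\le\frac C{\log^2n}.
\]
Since $\hat w$ is a minimum of $M$ of these functions,
\begin{equation}\label{eq:low}
\E\,Q\bigl((1-\kappa)v-\hat w\bigr)_+\le C\,\frac{\log\log n}{\log n}.
\end{equation}

\emph{Upper bound on $\hat w$.} Let $J^*$ be the true set. With probability at least $1-1/\log n$, every $Z_i^2$ is at most $2\log(n\log n)$. By Lemma~\ref{lem:span} and the Lipschitz condition, either $\Env_{\Phi_{J^*}}(\bx)=0$, or $\Env_{\Phi_{J^*}}(\bx)\le y_j^2$ for some $j$ with $v(\bx_j)\le v(\bx)+C/M$. On this event, $w_{J^*}\le v+C/M$ everywhere.

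Let $Q_n$ be the empirical distribution of the second half of the features. Each round of step 2 lowers $Q_nw$ by at least $Q_n(w-w_{J^*})_+\ge Q_n(\hat w-w_{J^*})_+$. The total decrease is at most $v_{\max}$, so $Q_n(\hat w-w_{J^*})_+\le v_{\max}/M$. Given the first half, $\hat w$ is one of at most $n^{kM}$ bounded functions. By Hoeffding's inequality, replacing $Q_n$ by $Q$ costs at most $C\sqrt{M\log n/n}$ in expectation. Therefore
\begin{equation}\label{eq:up}
\E\,Q(\hat w-v)_+\le C/\log n .
\end{equation}

\emph{Combining the bounds.} Fix $\bx$, and let $w'$ be the point of $[(1-\kappa)v(\bx),v(\bx)]$ nearest to $\hat w(\bx)$. Then $f^*(\bx)$ lies between $F(w')$ and $F(w'/(1-\kappa))$. These two levels have contrast at most $\kappa$, because truncation does not increase ratios. Hence $|\Psi(w')-f^*(\bx)|\le\Delta(\kappa)$. Since $f_{\min}>0$ and $\kappa<\kappa_0$, the function $\Psi$ is bounded and $C$-Lipschitz. Thus
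\[
(\hat f(\bx)-f^*(\bx))^2\le\Delta(\kappa)^2+C|\hat w(\bx)-w'| .
\]
Integrating and using \eqref{eq:low} and \eqref{eq:up} proves the theorem. \qed

\section{Proofs of Proposition~\ref{prop:stat} and Theorem~\ref{thm:edge}}

\subsection{Least squares over a finite class}

Let $\mathcal C$ be a finite class of functions with values in $[f_{\min},f_{\max}]$. Under \eqref{eq:S}, let $\hat f$ minimize $\sum_i(y_i^2-\sigma_\tau^2-f(\bx_i)^2)^2$ over $\mathcal C$. Under \eqref{eq:A}, use ordinary least squares. Then
\begin{equation}\label{eq:ls}
\E\|\hat f-f^*\|_{2,Q}^2\le C\min_{f\in\mathcal C}\|f-f^*\|_{2,Q}^2+C\,\frac{\log(2|\mathcal C|)}n .
\end{equation}
To see this, let $V_f$ be the loss of $f$ minus the loss of $f^*$ on one sample. Since $f_{\min}>0$, we have $\E V_f\asymp\|f-f^*\|_{2,Q}^2$. The residuals are conditionally subexponential, so $\E|V_f|^j\le j!\,C^j\,\E V_f$ for $j\ge2$. By Bernstein's inequality, with probability at least $1-e^{-t}$, the sample mean of every $V_f$ is within $\frac12\E V_f+C\{\log(2|\mathcal C|)+t\}/n$ of $\E V_f$. Comparing $\hat f$ with the best $f$ and integrating over $t$ gives \eqref{eq:ls}.

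Divide $[-1,1]^k$ into cubes of side $h\asymp(\log n/n)^{1/(2\beta+k)}$. Let $\mathcal P$ consist of the piecewise polynomials of degree at most $\beta$ with coefficients in $n^{-1}\mathbb Z\cap[-C,C]$, truncated to $[f_{\min},f_{\max}]$. By Taylor's theorem, $\mathcal P$ approximates $\mathcal G$ uniformly to within $Ch^\beta$. Also $\log|\mathcal P|\le Ch^{-k}\log n$. Applying \eqref{eq:ls} over all choices of $J$, $S_1,\dots,S_m$ and $g_z\in\mathcal P$ proves Proposition~\ref{prop:stat}. \qed

\subsection{Locating the bright region}

For Theorem~\ref{thm:edge} we may assume that $n$ is large and $d^m\le n$. We use the map $\Phi_0$, of dimension $D\le Cd^m$. Consider the following two steps for a feature distribution $Q'$, a level $\delta\in[1/n,1/4]$, and sample sizes $2\le N_0,N_1\le n$.

\emph{Bright step.} From $N_1$ samples, form $\hat B=\{\Env_{\Phi_0}\ge2v_a\log(N_1/\delta)\}$. With probability at least $1-\delta$, no sample outside $B$ reaches this threshold. In that case $\hat B\subseteq B$ by Lemma~\ref{lem:span}. Next, apply Lemma~\ref{lem:sampling} with $u=2(1-\theta)\log(N_1/\delta)$ and $t=\log(1/\delta)$. On $B$, the product $uv$ is at least the threshold. By \eqref{eq:tail}, with probability at least $1-2\delta$,
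\begin{equation}\label{eq:bright}
\hat B\subseteq B,\qquad Q'(B\setminus\hat B)\le q_1:=CD\,\delta^{-1}N_1^{-\theta}\log^2n .
\end{equation}

\emph{Dark step.} Take $N_0=\lceil CD\log n\rceil$ further samples and discard those in $\hat B$. Let $\hat B'$ be the set of points whose feature vector is spanned by the rest. Given \eqref{eq:bright}, all retained samples lie outside $B$ with probability at least $1-N_0q_1$. In that case $\hat B'\subseteq B^c$ by Lemma~\ref{lem:span}. Given $\hat B$, the set $(\hat B\cup\hat B')^c$ is determined by at most $D$ of the $N_0$ samples and contains none of them. Its $Q'$-measure therefore exceeds $1/2$ with probability at most $(N_0+1)^D2^{D-N_0}\le\delta$.

Split the first half of the data into $M^2+M$ batches of size $N\asymp n/\log^2n$. We build candidates for $B$ in two ways.

The first uses one batch and only the bright step, with $Q'=Q$, $N_1=N$ and $\delta=1/4$. With probability at least $1/2$, it returns a subset of $B$ that misses $Q$-mass at most $C(\log n)^Cd^mn^{-\theta}$.

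The second uses $M$ batches, with $\delta=1/(10M)$ and $N_1=\lceil(CD^2\delta^{-2}\log^3n)^{1/\theta}\rceil$, so that $N_0q_1\le\delta$. Start from $\mathcal R=[-1,1]^d$. In each batch, take the first $N_0+N_1$ samples that fall in $\mathcal R$, and stop if there are too few. These samples are independent, with feature distribution $Q'=Q(\cdot\mid\mathcal R)$. Run both steps on them and remove $\hat B\cup\hat B'$ from $\mathcal R$. At the end, return the union of the sets $\hat B$.

A completed round labels points correctly and at least halves $Q(\mathcal R)$, except with probability $4\delta$. While $Q(\mathcal R)\ge2(N_0+N_1)/N$, a batch has too few samples with probability at most $\delta$, by Chernoff's bound. So, with probability at least $1-5M\delta=1/2$, the output is a subset of $B$ that misses mass at most
\[
2^{-M}\vee\frac{2(N_0+N_1)}N\le C(\log n)^C\,\frac{d^{2m/\theta}}n .
\]
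If $N_0+N_1>N$, the procedure stops at once and this bound is trivial.

\subsection{Combining the results}

Run each construction $M$ times on separate batches. Except with probability $2/n$, each succeeds at least once. On the second half of the data, apply \eqref{eq:ls} to the functions
\[
g_1(\bx_J)\one_{\hat B}(\bx)+g_0(\bx_J)\one_{\hat B^c}(\bx),
\]
where $\hat B$ is one of the $2M$ candidates, $|J|=k$, and $g_0,g_1\in\mathcal P$. The logarithm of their number is at most $Ch^{-k}\log n$. The best squared approximation error is at most $Ch^{2\beta}+C\min_{\hat B}Q(B\triangle\hat B)$. This gives the stated risk bound.

For fixed $\hat B$ and $J$, the least squares problem splits into two searches per cube, each over $n^{O(1)}$ coefficient vectors. The running time is therefore polynomial. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Part (a) follows from part (b). Under \eqref{eq:S}, apply (b) to a pair attaining $\Delta(\kappa')$, let $\kappa'\uparrow m/\alpha$, and use Theorem~\ref{thm:upper} and the continuity of $\Delta$. Under \eqref{eq:A}, take $(a,b)=(f_{\min},f_{\max})$ and compare with the constant estimator.

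To prove (b), write $\theta=\theta(a,b)$ and $N=\lfloor d/m\rfloor$. Choose $\delta\in(1-\varrho,1)$, and under \eqref{eq:S} require also that $m\delta>\alpha\theta$. Put $\eta=N^{-\delta}$. We turn an estimator into a test for LPN.

\subsection{Making the secret sparse}

We use the transformation of \cite{acps}. With probability $1-o(1)$, the first $2N$ samples contain $N$ with linearly independent vectors. Write these as $(W,\boldsymbol c)$, where $\boldsymbol c=W\bnu_0+\bnu$, the vector $\bnu_0$ is the original secret, and $\bnu$ is the noise. Replace each later sample $(\bu,c)$ by $(\bu',c+\langle\bu',\boldsymbol c\rangle)$, where $\bu'=W^{-\top}\bu$.

Uniform pairs stay uniform, and LPN samples become LPN samples with secret $\bnu$. The entries of $\bnu$ are independent ${\rm Bernoulli}(\eta)$ variables. With probability $1-o(1)$, its weight is between $1$ and $2N^{1-\delta}\le r$. We condition on such a $\bnu$.

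Identify a matrix $X\in\FF^{m\times N}$ with the feature vector that has entries $(-1)^{X_{lj}}$, padded with ones. Let $U_a$ and $U_b$ be uniform on $\{X\bnu=0\}$ and $\{X\bnu\ne0\}$. Let $f^*$ equal $a$ on the first set and $b$ on the second, and let $Q=(U_a+U_b)/2$. Each $(-1)^{(X\bnu)_l}$ is an interaction of order at most $r$. So $f^*$ extends to a member of $\mathcal F_{a,b}(d,r)$.

\subsection{Two samplers}

For $c\in\{0,1\}$, the sampler $\mathsf S_c$ waits for $m$ fresh samples with label $c$ and stacks their vectors as the rows of a matrix $X'$. It returns $X=GX'$, where $G$ is a uniform invertible $m\times m$ matrix over $\FF$. Labels are uniform, so capping each wait at $N$ samples changes probabilities by an exponentially small amount.

Since $\bnu\ne0$, the label of a sample is independent of its noise bit. Hence $X'\bnu=c\one+\boldsymbol e$, with independent ${\rm Bernoulli}(\eta)$ entries in $\boldsymbol e$, and $X'$ is uniform given $X'\bnu$. Multiplication by $G$ maps $\{X'\bnu=\boldsymbol z\}$ bijectively onto $\{X\bnu=G\boldsymbol z\}$. Moreover, $G\boldsymbol z$ is uniform on the nonzero vectors when $\boldsymbol z\ne0$. Thus the output of $\mathsf S_c$ has law $\pi_cU_a+(1-\pi_c)U_b$, where
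\[
\pi_1=\eta^m,\qquad\pi_0=(1-\eta)^m\ge1-m\eta .
\]
By mixing the two samplers, we can draw from $\pi U_a+(1-\pi)U_b$ for any $\pi\in[\pi_1,\pi_0]$ without knowing $\bnu$. If the input pairs are uniform, both samplers return a uniform matrix.

\subsection{Simulating the data}

Let $p_a,p_b$ be the densities of the response at levels $a,b$, and let $\pi(y)=p_a(y)/\{p_a(y)+p_b(y)\}$. An exact regression sample is obtained by drawing $y\sim(p_a+p_b)/2$ and then $X\sim\pi(y)U_a+(1-\pi(y))U_b$. We do this with $\pi(y)$ truncated to $[\pi_1,\pi_0]$. The total variation error per sample is at most
\begin{equation}\label{eq:tv}
\eta^m\,\PP\{\pi(y)<\eta^m\}+m\eta\,\PP\{1-\pi(y)<m\eta\}.
\end{equation}

Under \eqref{eq:S},
\[
\frac{p_a(y)}{p_b(y)}=\frac1{\sqrt{1-\theta}}\exp\Bigl(-\frac\theta{1-\theta}\cdot\frac{y^2}{2v_b}\Bigr).
\]
This ratio is bounded above, so the second event in \eqref{eq:tv} is empty for large $d$. The first event implies $p_a/p_b<2\eta^m$, and hence
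\[
\frac{y^2}{2v_b}>\frac{1-\theta}\theta\log\frac1{2\eta^m}.
\]
By \eqref{eq:tail}, this has probability at most $(2\eta^m)^{(1-\theta)/\theta}$ under both $p_a$ and $p_b$. So \eqref{eq:tv} is at most $(2\eta^m)^{1/\theta}=O(d^{-m\delta/\theta})=o(1/n)$.

Under \eqref{eq:A}, the variable $\log(p_a/p_b)$ has law $N(\pm\lambda^2/2,\lambda^2)$ under the two components, where $\lambda^2=(b-a)^2/s^2=o(\log d)$. Either event in \eqref{eq:tv} forces $|\log(p_a/p_b)|\ge c\log d$. This has probability at most $2\exp(-c\log^2d/\lambda^2)=d^{-\omega(1)}$.

In both models, the $n$ simulated samples are therefore within $o(1)$ in total variation of genuine data from $(f^*,Q)$.

\subsection{The test}

Let $\hat f$ be a polynomial-time estimator with worst-case risk $R_d$. Run it on the simulated data and truncate its output to $[a,b]$, which cannot increase its error for $f^*$. Draw a uniform bit $c$ and a fresh point $X$ from $\mathsf S_c$. Let $Y=a$ if $c=0$ and $Y=b$ if $c=1$. Accept with probability $(\hat f(X)-Y)^2/(b-a)^2$.

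For LPN input, $(X,Y)$ is within $m\eta$ in total variation of $(X,f^*(X))$ with $X\sim Q$. The acceptance probability is thus at most $R_d/(b-a)^2+o(1)$. For uniform input, $Y$ is independent of $\hat f(X)$, so the acceptance probability is at least $1/4$. The test has polynomial size. Assumption~\ref{as:lpn} now gives $R_d\ge(b-a)^2/4-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

We use two facts about a fixed compact interval $I$. First, suppose that $g$ is analytic and bounded by $H$ inside the Bernstein ellipse of $I$ with parameter $\rho>1$. Then its Chebyshev interpolant of degree $K$ is within $4H\rho^{-K}/(\rho-1)$ of $g$ on $I$ \cite[Theorem 8.2]{trefethen}. Second, a polynomial $P(\zeta)=\sum_{j\le K}b_j\zeta^j$ with $K\ge1$ satisfies $\sum_j|b_j|\le C^K\sup_I|P|$. Indeed, its Chebyshev coefficients are at most $2\sup_I|P|$, and the three-term recurrence bounds the coefficients of each Chebyshev polynomial.

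Let $h^{\rm A}(\bx,a)$ and $h^{\rm S}(\bx,a)$ be the conditional means of $\phi(\bx,y)$ when $f^*(\bx)=a$. Bounding the modulus of the Gaussian density shows that $h^{\rm A}$ is entire in $a$, with $|h^{\rm A}|\le\exp\{(\operatorname{Im}a)^2/(2s^2)\}$. Similarly, $h^{\rm S}$ is analytic and bounded by $C$ on a fixed complex neighborhood of $[f_{\min},f_{\max}]$, chosen so that $\operatorname{Re}(1/v_a)\ge c$ and $|v_a|\ge c$.

\emph{Construction of $\psi_1$.} The variable $\zeta=e^{-1/v_a}$ ranges over a compact interval $I\subset(0,1)$. Let $T_j(y)=|y|\,\one\{j\le y^2/2<j+1\}$. For $y\sim N(0,v_a)$, direct integration gives
\[
\E T_j(y)=\ell(\zeta)\,\zeta^j,\qquad\ell(\zeta)=\sqrt{2v_a/\pi}\,(1-\zeta).
\]
Because $f_{\min}>0$, both $a(\zeta)=(-1/\log\zeta-\sigma_\tau^2)^{1/2}$ and $1/\ell(\zeta)$ are analytic and bounded in a fixed Bernstein ellipse of $I$. In this ellipse, $h^{\rm A}(\bx,a(\zeta))/\ell(\zeta)$ is bounded by $Ce^{C/s^2}$.

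Let $P_{\bx}(\zeta)=\sum_jb_j(\bx)\zeta^j$ be its interpolant of degree $K=\lceil C\{\log(1/\epsilon)+s^{-2}\}\rceil$. Then $|\ell P_{\bx}-h^{\rm A}|\le\epsilon$ on $I$. Since $|h^{\rm A}|\le1$ for real $a$, we get $\sup_I|P_{\bx}|\le C$. The function $\psi_1=\sum_jb_j(\bx)T_j(y)$ has the required mean, and $\|\psi_1\|_\infty\le C^K$.

\emph{Construction of $\psi_2$.} Let $P_{\bx}$ now interpolate $h^{\rm S}(\bx,\cdot)$ on $[f_{\min},f_{\max}]$, with degree $K=\lceil C\log(1/\epsilon)\rceil$ and error at most $\epsilon/2$. Define the real function $\psi(\bx,y)=\E_{\xi'}P_{\bx}(y+\mathrm is\xi')$, where $\xi'\sim N(0,1)$. The law of $\xi+\mathrm i\xi'$ is rotation invariant, so $\E\psi(\bx,a+s\xi)=P_{\bx}(a)$. Also
\[
\E\psi(\bx,a+s\xi)^2\le C^K\,\E(1+f_{\max}+s|\xi+\mathrm i\xi'|)^{2K}\le V:=\{C(1+s^2K)\}^K .
\]
Let $\psi_2$ be $\psi$ truncated at $\pm2V/\epsilon$. Truncation changes the mean by at most $\epsilon/2$, and $\log(2V/\epsilon)$ satisfies the stated bound. \qed

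\section{Proof of Theorem~\ref{thm:box}}

Write $a=f_{\min}+\gamma$ and $b=f_{\min}+2\gamma$.

\subsection{The easy cases}

Suppose that an event $E$, defined in terms of $y$, has conditional probability at least $p$ on $B_J$ and at most $\epsilon$ elsewhere. For each $j$, query $\PP(E,\,x_j=-1)$ with tolerance $\epsilon$. Let $\hat J$ contain the indices whose answer is at most $2\epsilon$. Then $J\subseteq\hat J$, and every $j\in\hat J$ satisfies $p\,Q(B_J\cap\{x_j=-1\})\le3\epsilon$. Hence $B_{\hat J}$ has loss at most $3d\epsilon/p$.

In (a), let $\theta=\theta(a,b)$, $\epsilon=d^{-3/\theta}$ and $E=\{y^2\ge2v_a\log(1/\epsilon)\}$. By \eqref{eq:tail}, we can take $p=c\,\epsilon^{1-\theta}/\sqrt{\log d}$. In (b), we have $\gamma^2/s^2=\omega(\log d)$, so we can take $E=\{y\ge b\}$, $\epsilon=d^{-3}$ and $p=1/2$. In both cases the loss is at most $1/d$ for large $d$.

\subsection{Imitating the bright level by dark levels}

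Let $p_u$ be the density of the response at level $u$ in the model claimed to be hard. Put $\Lambda=s^2\log d$ in (a) and $\Lambda=1/\gamma$ in (b). Then $\Lambda\to\infty$ and $\Lambda=O(\log d)$. Choose $K=2^L\asymp\log d/\sqrt{\log\Lambda}$, so that $K\to\infty$ and $K=o(\log d)$.

Take $K$ equally spaced levels $a_w$ from $f_{\min}$ to $a$, indexed by $w\in\{\pm1\}^L$. Let $\lambda_w$ be the Lagrange weights for which $\sum_w\lambda_wP(a_w)=P(b)$ whenever $\deg P<K$. Then $\sum_w\lambda_w=1$, and
\[
\sum_w|\lambda_w|\le\sum_{i=0}^{K-1}\frac{\{2(K-1)\}^{K-1}}{i!\,(K-1-i)!}\le(4e)^K .
\]
Put $\mathfrak r=p_b-\sum_w\lambda_wp_{a_w}$. For $|\phi|\le1$, apply Taylor's theorem at $b$ to $h(u)=\int\phi\,p_u$. This gives
\[
\Bigl|\int\phi\,\mathfrak r\Bigr|\le(8e\gamma)^K\,\frac{\sup_{[f_{\min},b]}|h^{(K)}|}{K!}.
\]
Under \eqref{eq:A}, the Hermite formula for Gaussian derivatives gives $|h^{(K)}|\le s^{-K}\sqrt{K!}$. Under \eqref{eq:S}, Cauchy's estimate on the neighborhood from Appendix~\ref{app:sq} gives $|h^{(K)}|\le C^KK!$. So $\|\mathfrak r\|_1$ is at most $\{C/(s\sqrt K)\}^K$ in (a) and $(C\gamma)^K$ in (b). In both cases, for large $d$,
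\begin{equation}\label{eq:res}
\|\mathfrak r\|_1\le\Lambda^{-K/3}=d^{-\omega(1)} .
\end{equation}

\subsection{The hard instances}

For $z\in\{\pm1\}^t$, define
\[
g(z)=1-\frac1{t+1}\sum_{T\subseteq[t],\ |T|\ge t-1}\chi_T(z).
\]
Then $g(\one)=0$. If $z_j=-1$, the terms $T=[t]$ and $T=[t]\setminus\{j\}$ cancel, so $g(z)\ge2/(t+1)$. Let $\mu=\{(t+1)K\sum_w|\lambda_w|\}^{-1}=d^{-o(1)}$, and set
\[
q(\one,w)=\mu,\qquad q(z,w)=g(z)+\mu K\lambda_w\chi_{[t]}(z)\quad(z\ne\one).
\]
We have $q\ge\mu$ everywhere. The average of $q$ over $w$ is $g+\mu\chi_{[t]}$, so its overall average is $1$.

Choose disjoint ordered $t$-tuples $J,R_1,\dots,R_L$ in $[d]$ uniformly at random. Put $z=\bx_J$ and $w_l=\chi_{R_l}(\bx)$. Let $Q$ have density $q(z,w)$ with respect to the uniform distribution on $\{\pm1\}^d$. Let $f^*=b$ on $B_J$ and $f^*=a_w$ elsewhere. This is an instance of the box problem. The joint density of $(\bx,y)$ has the expansion
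\[
q(z,w)\,p_{f^*(\bx)}(y)=\sum_{T\subseteq[t],\,U\subseteq[L]}\chi_T(z)\chi_U(w)\,h_{T,U}(y),
\]
where $\|h_{T,U}\|_1\le1$ and the $h_{T,U}$ do not depend on the tuples. With $\bar p=K^{-1}\sum_wp_{a_w}$, its average over $w$ is
\[
g(z)\,\bar p(y)+\mu\,\chi_{[t]}(z)\sum_w\lambda_wp_{a_w}(y)+\mu\,\one\{z=\one\}\,\mathfrak r(y).
\]

Fix a query $\phi$. Let $\E_0\phi$ be its mean when $\bx$ is uniform and $y\sim\bar p$ is independent of $\bx$. By the last display, the terms with $U=\emptyset$ and $|T|<t-1$ contribute $\E_0\phi$ to $\E\phi$, up to an error of at most $\|\mathfrak r\|_1$.

There are at most $2^tK$ other terms. Each contributes one Fourier coefficient of the fixed function $\bx\mapsto\int\phi(\bx,y)h_{T,U}(y)\,dy$, which is bounded by $1$. The coefficient is taken at a uniformly random set of a fixed size between $t-1$ and $t(L+1)\le d/2$. By Parseval's identity, its second moment is at most $\binom d{t-1}^{-1}$. Markov's inequality and \eqref{eq:res} now give
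\[
\PP\bigl(|\E\phi-\E_0\phi|>d^{-A}\bigr)\le CK^2d^{2A-t+1},
\]
where the probability is over the tuples.

Answer every query by $\E_0\phi$. The queries and the output $\hat B$ are then independent of the tuples. Since $t>3A+2$, a union bound shows that all $d^A$ answers are valid with probability $1-o(1)$. Two distinct boxes of order $t$ differ on a set of uniform measure at least $2^{-t}$. So at most one of them is at distance less than $2^{-t-1}$ from $\hat B$, and it equals $B_J$ with probability $o(1)$. Because $q\ge\mu$, with probability $1-o(1)$ the answers are valid and
\[
Q(\hat B\triangle B_J)\ge2^{-t-1}\mu=d^{-o(1)} .
\]
Averaging over the tuples gives an instance with expected loss at least $d^{-o(1)}$. \qed

\end{document}
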